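\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\Wr}{\operatorname{Wr}}
\newcommand{\wt}{\widetilde}

\title{An Instance-wise Converse to the Polynomial Method\\ at Bounded Rank via Two-Sided Wronskians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A low-degree polynomial $f$, applied to each entry of a low-rank matrix $M$, produces a low-rank matrix $M^f$. Polynomials are known to be the only analytic functions that do this for \emph{every} low-rank matrix. We determine when a function does it for a \emph{given} matrix of bounded rank. Our tool is a comparison of the Wronskians of a finite-rank kernel in its two variables. We prove the following.
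\begin{enumerate}
\item Let $f$ be real analytic near a compact interval $I$. If $M$ has entries in $I$, and $M$ and $M^f$ have rank at most $k$, then the rows and columns split into $C(f,I,k)$ classes, whatever the size of $M$, so that each block has one of three forms. Either $M$ depends on only one index, or $M$ and $M^f$ are polynomials in a common matrix of bounded rank, or they are exponential polynomials in a common matrix $(u_i+v_j)$. Conversely, this structure bounds both ranks.
\item For algebraic functions and for the exponential, the number of classes has explicit bounds, and the entries need not be bounded. For example, if a real matrix has rank $r$ and its entry-wise exponential has rank $R$, then $2^{O(r^2R^2)}$ classes suffice to make every block of the form $(u_i+v_j)$.
\item Let $f(t)^2=g(t^2)$ near $0$, with $g$ analytic and not algebraic. A finite set of bounded diameter in $\R^d$ whose metric transform by $f$ embeds isometrically in $\R^d$ is covered by boundedly many arcs of screw lines.
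\end{enumerate}
The proofs combine algebraic geometry, o-minimality and the theory of fewnomials.
\end{abstract}

\section{Introduction}

This paper rests on one observation about kernels of finite rank, which we call the two-sided Wronskian argument. Suppose one such kernel is a function of another. The Wronskians of their monomials, taken in the first variable and in the second, then differ by a very high power of a fixed function. A degree count shows that this can happen only in special circumstances.

We describe three uses of this observation before explaining it. Section~\ref{sec:i-main} classifies the matrices that have bounded rank both before and after an analytic function is applied to their entries. Section~\ref{sec:i-explicit} gives explicit bounds for softmax attention and for algebraic functions. Section~\ref{sec:i-metric} concerns point sets whose dimension survives a metric transform. The argument itself is outlined in Section~\ref{sec:overview}.

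\subsection{The Polynomial Method on a Single Matrix}\label{sec:i-main}

For a function $f$ and a matrix $M$, let $M^f$ be the matrix with entries $f(M_{ij})$. If $f$ is a polynomial of degree $D$ and $\rank(M)=r$, then $\rank(M^f)\le\binom{r+D}{D}$. This bound drives the polynomial method in algorithm design; see, e.g.,~\cite{acw}. Alman, Chu, Miller, Narayanan, Sellke and Song~\cite{acmnss} asked whether other functions could take the place of polynomials. They showed that every non-polynomial real analytic function turns \emph{some} matrix of logarithmic rank into a matrix of full rank.

An algorithm, however, only needs the rank to stay low on the matrices it meets. A worst-case converse leaves open the possibility that a non-polynomial function works on a rich family of matrices.

\begin{question}\label{q:main}
Given $f$, for which matrices $M$ do both $M$ and $M^f$ have low rank?
\end{question}

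There are three evident sources of examples.
\begin{itemize}
\item If $M_{ij}$ depends only on $i$, or only on $j$, then every $f$ works.
\item If $M_{ij}=N_{ij}^2$ for a positive low-rank matrix $N$, then $f(t)=t^{3/2}$ works. Here the polynomial method is being applied to a hidden matrix.
\item If $M_{ij}=u_i+v_j$, then $f(t)=e^t$ works. Similarly, if $M_{ij}=\cos(u_i+v_j)$ with $0<u_i+v_j<\pi$, then $f(t)=t(\pi-\arccos t)$ gives rank at most $4$.
\end{itemize}
Examples can also be assembled block by block. For instance, a $0/1$ matrix of rank $k$ consists of at most $2^k\times2^k$ constant blocks, and every $f$ keeps its rank at most $k+1$.

\subsubsection{Main Result}

We show that at bounded rank there are no other examples. An \emph{exponential polynomial} is a finite sum $P(z)=\sum_\lambda p_\lambda(z)e^{\lambda z}$, with distinct $\lambda\in\C$ and nonzero polynomials $p_\lambda$. Its \emph{length} is $\sum_\lambda(1+\deg p_\lambda)$. It is \emph{real} if it is real-valued on $\R$.

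\begin{definition}[Parametrizable function]\label{def:param}
Let $f$ be real analytic on an open interval $J$. A pair $(P,Q)$ of real exponential polynomials, with $P$ nonconstant, \emph{parametrizes} $f$ if $P(z)\in J$ and $Q(z)=f(P(z))$ for all $z$ in some nonempty open real interval. If such a pair exists, $f$ is \emph{parametrizable}.
\end{definition}

\begin{definition}[Partitions and blocks]\label{def:blocks}
A \emph{$C$-partition} of a matrix divides its rows into at most $C$ classes and its columns into at most $C$ classes. A row class and a column class determine a \emph{block}. A block $B$ is
\begin{enumerate}
\item \emph{trivial} if $B_{ij}$ depends only on $i$ or only on $j$;
\item \emph{$C$-polynomial} if $B=N^P$ and $B^f=N^Q$, where $N$ is a complex matrix of rank at most $C$, and $P,Q$ are polynomials of degree at most $C$ that parametrize $f$;
\item \emph{$C$-exponential} if $B=N^P$ and $B^f=N^Q$, where $N_{ij}=u_i+v_j$ with $u_i,v_j\in\C$, and $P,Q$ are exponential polynomials of length at most $C$ that parametrize $f$.
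\end{enumerate}
\end{definition}

\begin{theorem}[Main result, short form of Theorem~\ref{thm:main}]\label{thm:i-main}
Let $f$ be real analytic on an open interval $J$, let $I\subset J$ be a compact interval, and let $k\ge1$. There is $C=C(f,I,k)$ with the following property. Every matrix $M$, of any size, with entries in $I$ and $\rank(M),\rank(M^f)\le k$ has a $C$-partition in which each block is trivial, $C$-polynomial or $C$-exponential. Conversely, such a partition bounds both ranks in terms of $C$.
\end{theorem}

For $e^t$, $\tanh t$, $e^{-t^2}$ and similar functions we can take $I=\R$. Some restriction is needed in general: $\sin(t^2)$ sends the rank-one matrix $(\sqrt{\pi ij})$ to zero. The constant $C$ is not explicit for a general analytic $f$.

The theorem identifies exactly which functions have any nondegenerate instances.

\begin{theorem}[Dichotomy, short form of Theorem~\ref{thm:dich}]\label{thm:i-dich}
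Let $f$ be real analytic on $J$.
\begin{enumerate}
\item If $f$ is parametrizable, there are arbitrarily large square matrices $M$, with distinct entries in a fixed compact subinterval of $J$, for which $M$ and $M^f$ have bounded rank.
\item Otherwise, let $M$ be any $n\times n$ matrix of rank at most $k$, with entries in a compact interval $I\subset J$ and no value repeated in a row or column. Then $M^f$ agrees with any real matrix of rank at most $k$ in only $O_{f,I,k}(n^{2-1/(2k)})$ entries.
\end{enumerate}
\end{theorem}

The first case includes $e^t$, $\log t$, $t^\alpha$, $t\log t$ and $\arccos t$. The second includes $\tanh$, the logistic function, $e^{-t^2}$, the error function and GELU (Lemma~\ref{lem:examples}). We also show that Theorem~\ref{thm:i-main} is stable under small entry-wise errors, uniformly in the size of the matrix (Theorem~\ref{thm:stable}).

\subsection{Softmax Attention and Algebraic Functions}\label{sec:i-explicit}

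The softmax attention matrix of queries $x_i\in\R^d$ and keys $y_j\in\R^d$ is $(e^{\langle x_i,y_j\rangle})$ with its rows rescaled. If it has low rank, attention can be computed exactly with few features. The opposite comparison, between a probability matrix and its entry-wise logarithm, is known as the softmax bottleneck~\cite{ydsc}. Embeddings are learned, so there is no reason to assume they are generic, and one wants statements that hold for every choice.

\subsubsection{Main Result}

Call a block \emph{additive} if it has the form $(u_i+v_j)$.

\begin{theorem}[Main result, short form of Theorems~\ref{thm:exp}, \ref{thm:alg} and~\ref{thm:rat}]\label{thm:i-explicit}
Let $M$ be a nonzero real matrix on whose entries $f$ is defined. Put $r=\rank(M)$ and $R=\rank(M^f)$.
\begin{enumerate}
\item If $f=\exp$, then $M$ has a $2^{O(r^2R^2)}$-partition into additive blocks.
\item If $f$ is analytic on an interval and its graph lies on an algebraic curve of degree $D$, then $D^{2\max(r,R)}$ classes suffice in Theorem~\ref{thm:i-main}.
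\item If $f$ is a non-polynomial rational function of degree $D$, then $M$ has a $(D(R+1))^r$-partition in which every block of $(M_{ij}-\omega)$ has rank one, for every pole $\omega\in\C$ of $f$.
\end{enumerate}
\end{theorem}

By part 1, \emph{any} $n$ distinct queries and $n>d$ keys in general position in $\R^d$ give an attention matrix of rank $\Omega(\sqrt{\log(n/d)}/d)$. Exponentially many classes can be needed in part 1 when both ranks grow (Lemma~\ref{lem:lower}). We do not know whether a bound polynomial in $R$ holds for the exponential when $r$ is fixed. For rational functions, part 3 gives such a bound, and it determines $\rank(M^f)$ up to a polynomial on every instance of fixed rank $r$.

\subsection{Metric Transforms}\label{sec:i-metric}

The \emph{metric transform} of a point set by $f$ replaces each distance $t$ by $f(t)$. Von Neumann and Schoenberg~\cite{ns} determined when the transform of the whole real line embeds isometrically in a finite-dimensional Euclidean space. The image is then a screw line, such as a line, a circle or a helix. We ask which finite sets have a transform of bounded dimension.

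\subsubsection{Main Result}

A \emph{screw arc} is the image of a continuous map $\gamma$ from an interval to $\R^d$ such that $\|\gamma(u)-\gamma(v)\|_2$ depends only on $u-v$. A single point counts as a screw arc.

\begin{theorem}[Main result, short form of Theorem~\ref{thm:metric}]
Suppose $f(t)^2=g(t^2)$ for small $t$, where $g$ is real analytic near $0$ and not algebraic. If a finite set $X\subset\R^d$ has diameter at most $\Delta$ and its transform by $f$ embeds isometrically in $\R^d$, then $X$ is covered by $C(f,d,\Delta)$ screw arcs.
\end{theorem}

Algebraic $g$ must be excluded: the map $x\mapsto x\otimes x$ realizes a transform of the whole unit sphere with $g$ a polynomial.

\section{Technique Overview}\label{sec:overview}

\subsection{Key Lemma}

The key lemma answers the continuous version of Question~\ref{q:main}.

\begin{definition}[Analytic kernel]
An \emph{analytic kernel of rank at most $k$} is a function $K(s,t)=\sum_{l=1}^ka_l(s)b_l(t)$, where $a_l,b_l:\R\to\R$ are real analytic.
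\end{definition}

\begin{lemma}[Two-sided Wronskians, short form of Lemma~\ref{lem:key}]\label{lem:i-key}
Let $f$ be analytic and not algebraic. If $K$ and $L=f(K)$ are analytic kernels of finite rank and $K$ depends on both variables, then
\[
K(s,t)=P(u(s)+v(t)),\qquad L(s,t)=Q(u(s)+v(t))
\]
for some exponential polynomials $P,Q$ and analytic functions $u,v$.
\end{lemma}

\paragraph{Warm-up: one quadratic kernel}
Here is why $K=s^2+st+t^2$ should be impossible. Consider the $m^2$ monomials $K^iL^j$ with $0\le i,j<m$. They are linearly independent functions of $K$. Let $\Wr_s$ and $\Wr_t$ be their Wronskians in $s$ and in $t$. Writing $K_s,K_t$ for the partial derivatives, the chain rule gives
\begin{equation}\label{eq:two}
\Wr_s\cdot K_t^{T}=\Wr_t\cdot K_s^{T},\qquad T=\binom{m^2}{2}.
\end{equation}
Since $K_s=2s+t$ and $K_t=s+2t$ are coprime, $(2s+t)^T$ should divide $\Wr_s$. But differentiating in $s$ creates no new functions of $t$. So $\Wr_s$ is a polynomial of degree $O(m^3)$ in a fixed finite list of functions of $t$, with coefficients depending on $s$. It cannot have a factor of multiplicity $T\approx m^4/2$.

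\paragraph{Proof idea}
To give divisibility a meaning, we take the Zariski closures $V$ and $W$ of the curves traced by the functions of $s$ and of $t$. The count above shows that $K_s/K_t$ has no zero or pole along a divisor of $V\times W$ that involves both factors. A theorem of Rosenlicht then gives $K_s/K_t=u'(s)/v'(t)$, so $K$ is a function of $u(s)+v(t)$.

\paragraph{Related Work}
Functions that keep the rank low on all matrices of a class are studied in~\cite{acmnss} and, for positive semidefinite matrices, by Guillot, Khare and Rajaratnam~\cite{gkr}. The case $K=s+t$ of Lemma~\ref{lem:i-key} is the functional equation of Levi-Civita~\cite{lc}, whose solution is one step of our proof. For the particular functions $\exp$, $\log$ and powers, closely related facts about finite-rank kernels are known in K\"ahler geometry, through work of Umehara~\cite{um} and of Cheng, Di~Scala and Yuan~\cite{cdy}. We know of no earlier classification for general $f$, or for individual finite matrices.

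Our dichotomy is in the spirit of the theorem of Elekes and R\'onyai~\cite{er}, where the splitting of $K_s/K_t$ is also the standard sign of additive structure. Bounding multiplicities by the degree of a Wronskian is familiar from unit equations over function fields~\cite{bm}. Exploiting the many independent monomials on a transcendental curve is familiar from the work of Bombieri and Pila~\cite{bp}.

\subsection{From Matrices to Kernels}

Factoring $M$ and $M^f$ turns rows and columns into points $x_i,y_j\in\R^{2k}$ that satisfy one fixed analytic equation $G(x_i,y_j)=0$ for all $i,j$. We enlarge the two point sets as far as this equation allows. The enlarged sets are cut out by arbitrarily many equations, but we show that boundedly many suffice. They are therefore unions of boundedly many analytic cells, and these cells define the partition. Inside each cell we pass an analytic curve through the given points and apply Lemma~\ref{lem:i-key}. A symmetric form of the same construction handles metric transforms.

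\subsection{Explicit Bounds}

For algebraic $f$, the cells are replaced by irreducible varieties, which B\'ezout's inequality counts. Each block gives a map from a product of varieties to a curve, and only two affine curves admit such maps that depend on both factors. For the exponential, the differentials of all the equations lie, after rescaling, in a space of dimension $rR$. This reduces the count to Khovanskii's bound for $rR$ equations.

\appendix
\section*{Appendix}

\paragraph{Roadmap.}
Section~\ref{sec:prelim} fixes notation and states the published results we use. Section~\ref{sec:alg} treats algebraic and rational functions. Section~\ref{sec:an} proves the structure theorem and its consequences. Sections~\ref{sec:exp} and~\ref{sec:metric} treat the exponential and metric transforms. Section~\ref{sec:key} proves the key lemma, using only Section~\ref{sec:prelim}.

\section{Preliminaries}\label{sec:prelim}

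\subsection{Notations}\label{sec:notation}

We write $\langle a,b\rangle=\sum_la_lb_l$, also for complex vectors. Varieties are irreducible and, unless stated otherwise, complex. The normalization of $V$ is $\wt V$. An analytic function $f$ on an interval is \emph{algebraic} if $F(t,f(t))\equiv0$ for some nonzero polynomial $F$. By the identity theorem, this can be checked on any subinterval.

Given matrices $M,L$ of the same size and of rank at most $k$, write $M_{ij}=\langle a_i,b_j\rangle$ and $L_{ij}=\langle c_i,d_j\rangle$ with $k$-dimensional vectors. We call $x_i=(a_i,c_i)$ the \emph{row points} and $y_j=(b_j,d_j)$ the \emph{column points}. General points are written $x=(a,c)$ and $y=(b,d)$.

If $M$ and $L$ have entries in $[-H,H]$, with $H\ge1$, all these points can be taken in $[-H,H]^{2k}$. To see this, choose among the columns a basis of the column space with maximal volume. By Cramer's rule, every column has coefficients in $[-1,1]$ in that basis.

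\subsection{Algebraic Geometry}

\begin{fact}[B\'ezout~\cite{ful,hei}]\label{fact:bez}\leavevmode
\begin{enumerate}
\item If a subset of $\C^p$ is the common zero set of any family of polynomials of degree at most $D$, where $D\ge1$, then the degrees of its irreducible components sum to at most $D^p$.
\item Let $W$ be a geometrically irreducible affine variety over a field of characteristic zero. A polynomial of degree at most $e$ that is nonzero on $W$ vanishes to order at most $e\deg W$ along any prime divisor of the smooth locus of $W$.
\end{enumerate}
\end{fact}

\begin{fact}[Rosenlicht~\cite{ros}]\label{fact:ros}
A nowhere vanishing regular function on a product $V\times W$ of varieties has the form $\alpha(x)\beta(y)$, with $\alpha,\beta$ regular and nowhere vanishing.
\end{fact}

\begin{fact}[Weil; see {\cite[Chapter II]{lang}}]\label{fact:weil}
A morphism from a product $V\times W$ of smooth varieties to an abelian variety has the form $\phi_1(x)+\phi_2(y)$, for morphisms $\phi_1,\phi_2$.
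\end{fact}

\subsection{Definable Sets}

\emph{Definable} means definable in the o-minimal structure $\R_{\mathrm{an},\exp}$. That is, a set is definable if it is given by a first-order formula in polynomials, the real exponential, and restrictions to compact boxes of functions analytic near those boxes. A \emph{cell} is a definable analytic submanifold that is analytically diffeomorphic to some $\R^e$, $e\ge0$. By polynomial interpolation in $\R^e$, any finitely many points of a cell lie on an analytic curve from $\R$ into the cell.

\begin{fact}[Analytic cell decomposition~\cite{dm,vdd}]\label{fact:cell}
For every definable family of sets there is $c$ such that each member is a disjoint union of at most $c$ cells. A definable subset of a cell has the full dimension of the cell if and only if it has nonempty interior in it. Two points in the same connected component of a definable set are joined in that set by a continuous path that is analytic except at finitely many parameter values.
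\end{fact}

\begin{fact}[Khovanskii~\cite{kho}; see also~\cite{gv}]\label{fact:kho}
Let $t\ge r$ and $w_1,\dots,w_t\in\R^r$. The common zero set in $\R^r$ of any real linear combinations of the functions $e^{\langle x,w_l\rangle}$ has at most $2^{O(t^2)}$ connected components.
\end{fact}

\begin{fact}[Zarankiewicz bound]\label{fact:zar}
Let $E\subset\R^p\times\R^p$ be definable. If the bipartite graph that $E$ induces on two lists of $n$ points has no complete $s\times s$ subgraph, then it has $O_{E,s}(n^{2-1/p})$ edges.
\end{fact}

Fact~\ref{fact:zar} combines two results. A definable family with $p$ parameters cuts out $O(z^p)$ subsets of any $z$-point set~\cite{adhms}, and this bound implies the edge count~\cite[Theorem 2.1]{fpssz}.

\section{Algebraic and Rational Functions}\label{sec:alg}

Section~\ref{sec:alg-tools} proves three lemmas about varieties. Section~\ref{sec:alg-main} applies them to matrices.

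\subsection{Useful Tools}\label{sec:alg-tools}

\begin{lemma}[Algebraic enlargement]\label{lem:algcover}
Let $G(x,y)$ be a polynomial on $\C^p\times\C^p$ of degree at most $D$ in $x$ and at most $D$ in $y$, where $D\ge1$. Suppose $G(x_i,y_j)=0$ for all $i,j$. Then there is a $D^p$-partition of the indices such that, for each block, the points $x_i$ and $y_j$ lie on varieties $V$ and $W$ of degree at most $D^p$ with $G=0$ on $V\times W$.
\end{lemma}

\begin{proof}
Let $X^*=\{x:G(x,y_j)=0\text{ for all }j\}$ and $Y^*=\{y:G(x,y)=0\text{ for all }x\in X^*\}$. These sets contain the $x_i$ and the $y_j$, respectively. Assign each point to an irreducible component containing it, and apply Fact~\ref{fact:bez}(1).
\end{proof}

\begin{lemma}[Maps from products to curves]\label{lem:curve}
Let $\Gamma$ be a smooth affine curve. If a morphism $\phi:V\times W\to\Gamma$ depends on both variables, then $\Gamma$ is isomorphic to $\C$ or to $\C^*=\C\setminus\{0\}$.
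\end{lemma}

\begin{proof}
We may replace $V,W$ by their smooth loci. Let $\overline\Gamma\supsetneq\Gamma$ be the smooth projective completion.

Suppose its genus is positive, and embed it in its Jacobian. By Fact~\ref{fact:weil}, $\phi=\phi_1+\phi_2$ with both terms nonconstant. Let $C_1,C_2$ be the closures of their images. Since $C_1+C_2\subseteq\overline\Gamma$, both are curves, and $C_1+c=\overline\Gamma$ for every $c\in C_2$. Hence $q-C_2=C_1$ for every $q\in\overline\Gamma$. The cofinite subsets $\phi_1(V)$ and $q-\phi_2(W)$ of $C_1$ intersect. So $\phi$ takes every value $q\in\overline\Gamma$, a contradiction.

Thus $\Gamma$ is the projective line with some points removed. If at least three are removed, we may assume $\Gamma\subseteq\C\setminus\{0,1\}$. By Fact~\ref{fact:ros}, $\phi=\alpha(x)\beta(y)$, with $\alpha,\beta$ nonconstant. Then $\phi-1$ has rank two as a kernel, which contradicts Fact~\ref{fact:ros} for $\phi-1$.
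\end{proof}

\begin{lemma}[Functions of linear growth]\label{lem:growth}
Let $V\subseteq\C^p$ be a variety of dimension $e$ and degree $\delta$. The regular functions on $\wt V$ that are $O(1+\|x\|)$, where $x$ is the image point in $V$, form a space of dimension at most $(e+1)\delta$.
\end{lemma}

\begin{proof}
The case $e=0$ is clear. Otherwise a generic linear projection gives a finite map $\pi:\wt V\to\C^e$ of degree $\delta$, with $\|x\|=O(1+\|\pi(x)\|)$. For a function $\psi$ in the space, the product of its values over a generic fiber of $\pi$ defines a polynomial on $\C^e$. By the growth bound, this polynomial has degree at most $\delta$.

Fix a fiber consisting of $\delta$ points at which $\pi$ is a local isomorphism. If $\psi$ and its differential vanish at all of them, the polynomial vanishes to order $2\delta$ at a point. It is then zero, and so is $\psi$. We have imposed only $(e+1)\delta$ linear conditions.
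\end{proof}

\subsection{Main Results}\label{sec:alg-main}

The first theorem allows reducible curves. It therefore also applies to piecewise algebraic functions such as $\max(t,0)$.

\begin{theorem}[Algebraic relations]\label{thm:alg}
Let $F$ be a bivariate polynomial of degree $D\ge1$. Let $M,L$ be complex matrices of rank at most $k$ with $F(M_{ij},L_{ij})=0$ for all $i,j$. There is a $D^{2k}$-partition such that on each block either $(M_{ij},L_{ij})$ depends on only one index, or $M=N^P$ and $L=N^Q$ with one of the following:
\begin{enumerate}
\item $P,Q$ are polynomials of degree at most $D$, and $\rank(N)\le(2k+1)D^{2k}$;
\item $P,Q$ are Laurent polynomials with exponents in $[-D,D]$, and $N$ has rank one and nonzero entries.
\end{enumerate}
Here $(P,Q)$ is the normalization map of a component $\Gamma$ of $\{F=0\}$, written using any prescribed isomorphism of $\wt\Gamma$ with $\C$ in case 1, or with $\C^*$ in case 2.
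\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:algcover} to the row and column points, with $G(x,y)=F(\langle a,b\rangle,\langle c,d\rangle)$. Fix a block with varieties $V,W$. Since $V\times W$ is irreducible, $(\langle a,b\rangle,\langle c,d\rangle)$ maps it into one component $\Gamma$. If this map depends on only one variable, we are done.

Otherwise the map is dominant. Since $\wt V\times\wt W$ is normal, it lifts to a morphism $\phi:\wt V\times\wt W\to\wt\Gamma$. By Lemma~\ref{lem:curve}, we can identify $\wt\Gamma$ with $\C$ or $\C^*$. The two coordinate functions $P,Q$ on $\wt\Gamma$ have at most $D$ poles each, counted with multiplicity, which gives the bounds on degrees and exponents. Choose preimages $\wt x_i\in\wt V$ and $\wt y_j\in\wt W$ of the given points, and set $N_{ij}=\phi(\wt x_i,\wt y_j)$.

If $\wt\Gamma=\C^*$, then $N$ has rank one by Fact~\ref{fact:ros}. If $\wt\Gamma=\C$, then $|z|=O(1+|P(z)|+|Q(z)|)$. So each function $\phi(\cdot,\wt y_j)$ has linear growth, and Lemma~\ref{lem:growth} bounds the rank of $N$.
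\end{proof}

\begin{theorem}[Rational functions]\label{thm:rat}
Let $f=p/q$ be in lowest terms, with $q$ nonconstant and $\deg p,\deg q\le D$. Let $M$ have rank $r\ge1$ and no entry at a pole, and put $R=\rank(M^f)$. Let $\chi$ be the least number for which $M$ has a $\chi$-partition such that every block of $(M_{ij}-\omega)$ has rank one, for every root $\omega\in\C$ of $q$. Then
\[
\chi\le(D(R+1))^r\qquad\text{and}\qquad R\le(D+1)\chi^2.
\]
\end{theorem}

\begin{proof}
Write $M_{ij}=\langle a_i,b_j\rangle$ with $a_i,b_j\in\C^r$. Reorder so that the leading $R\times R$ submatrix of $M^f$ is invertible, with inverse $(\gamma_{lm})$. Since $M^f$ has rank $R$, every pair $(a,b)=(a_i,b_j)$ satisfies
\begin{equation}\label{eq:skeleton}
f(\langle a,b\rangle)=\sum_{l,m=1}^Rf(\langle a,b_l\rangle)\,\gamma_{lm}\,f(\langle a_m,b\rangle).
\end{equation}
Multiply by $q(\langle a,b\rangle)\prod_lq(\langle a,b_l\rangle)\prod_mq(\langle a_m,b\rangle)$. This gives a polynomial equation of degree at most $D(R+1)$ in each of $a$ and $b$. Apply Lemma~\ref{lem:algcover} to it, and fix a block with varieties $V,W$.

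Remove from $V$ and $W$ the zeros of the two products over $l$ and $m$. This removes none of the given points. On the remaining product, $p(\langle a,b\rangle)$ equals $q(\langle a,b\rangle)$ times a regular function. Since $p$ and $q$ have no common root, $q(\langle a,b\rangle)$ never vanishes there. By Fact~\ref{fact:ros}, each $\langle a,b\rangle-\omega$ has rank one. This proves the first inequality.

For the second, suppose first that $q$ has a single distinct root $\omega$. Then $f$ is a Laurent polynomial in $t-\omega$ with at most $D+1$ terms, so each block of $M^f$ has rank at most $D+1$. If $q$ has distinct roots $\omega,\omega'$, write a block of $(M_{ij}-\omega)$ as $(\alpha_i\beta_j)$. The matrix $(\alpha_i\beta_j+\omega-\omega')$ has rank one only if $\alpha$ or $\beta$ is constant, so the block is trivial. In both cases, sum over the blocks.
\end{proof}

\section{The Structure of Bounded-Rank Instances}\label{sec:an}

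Section~\ref{sec:an-tools} proves the analytic counterpart of Lemma~\ref{lem:algcover}. Section~\ref{sec:an-main} proves the structure theorem, and Section~\ref{sec:an-cons} derives its consequences.

Throughout, $f$ is real analytic on an open interval $J$. We call $I$ \emph{admissible} if it is a compact subinterval of $J$, or if $I=J=\R$ and $f$ is definable.

\subsection{A Useful Tool}\label{sec:an-tools}

\begin{lemma}[Boundedly many cells]\label{lem:cover}
Let $U,U'\subseteq\R^p$ be definable. Let $G$ be analytic near $U\times U'$ and definable on $U\times U'$. There is $c$ such that for every subset $Y\subseteq U'$, the set
\[
Z(Y)=\{x\in U:G(x,y)=0\text{ for all }y\in Y\}
\]
is a union of at most $c$ cells.
\end{lemma}

\begin{proof}
For each $h$, the sets $Z(\{y_1,\dots,y_h\})$ form a definable family. By Fact~\ref{fact:cell}, each is a union of a number of cells bounded in terms of $h$. It suffices to find a subset of $Y$ of bounded size with the same zero set.

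We construct $\emptyset=Y_0\subseteq Y_1\subseteq\dots\subseteq Y_{p+1}\subseteq Y$, with sizes bounded independently of $Y$, such that $Z(Y_i)\setminus Z(Y)$ lies in a definable set of dimension at most $p-i$. Negative dimension means that the set is empty. The condition holds for $i=0$.

Given $Y_i$, split $Z(Y_i)$ into boundedly many cells. For each cell $\sigma\not\subseteq Z(Y)$, choose $y_\sigma\in Y$ such that $G(\cdot,y_\sigma)$ is not identically zero on $\sigma$. Add these points to $Y_i$ to form $Y_{i+1}$.

The set where $G(\cdot,y_\sigma)\ne0$ is a nonempty open subset of $\sigma$ contained in $Z(Y_i)\setminus Z(Y)$. Hence $\dim\sigma\le p-i$. By the identity theorem, the zero set of $G(\cdot,y_\sigma)$ has empty interior in $\sigma$, so its dimension is at most $p-i-1$. These zero sets cover $Z(Y_{i+1})\setminus Z(Y)$. This completes the induction, and $Z(Y_{p+1})=Z(Y)$.
\end{proof}

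\subsection{Main Result}\label{sec:an-main}

\begin{theorem}[Full statement of Theorem~\ref{thm:i-main}]\label{thm:main}
Let $I$ be admissible and $k\ge1$. There is an integer $C=C(f,I,k)$ such that every matrix $M$ with entries in $I$ and $\rank(M),\rank(M^f)\le k$ has a $C$-partition into trivial, $C$-polynomial and $C$-exponential blocks. Conversely, such a partition implies that both ranks are at most $C^24^C$.
\end{theorem}

\begin{proof}
\textbf{The converse.} On blocks of the three types, the ranks of $M$ and $M^f$ are at most $1$, $\binom{2C}{C}$ and $C$, respectively. The last bound holds because the translates of an exponential polynomial span a space whose dimension is its length.

\textbf{Algebraic $f$.} Let $\Gamma\subset\C^2$ be the Zariski closure of the graph of $f$. It is an irreducible curve, defined over $\R$, and not a vertical line. Let $D$ be its degree, and apply Theorem~\ref{thm:alg} with $L=M^f$. If all blocks are trivial, we are done. Otherwise it remains to choose the coordinate on $\wt\Gamma$ so that Definition~\ref{def:param} is met.

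The completion of $\wt\Gamma$ has genus zero. It has real points, since all but finitely many points of the graph are smooth on $\Gamma$. So it is the projective line over $\R$, with a coordinate $w$ that is real along an arc of the graph. The one or two points missing from $\wt\Gamma$ form a set closed under conjugation. After a real change of coordinate there are three cases.
\begin{itemize}
\item The missing point is $\infty$. Then $P,Q$ are real polynomials in $w$ that parametrize $f$.
\item The missing points are $0,\infty$. Use $w$ as the coordinate on $\C^*$ and substitute $w=\pm e^z$, with the sign chosen so that an interval of real $z$ traces part of the arc.
\item The missing points are $\pm\mathrm{i}$. Use $\zeta=(w-\mathrm i)/(w+\mathrm i)$ as the coordinate on $\C^*$ and substitute $\zeta=e^{\mathrm iz}$. Real $z$ corresponds to real points of the curve.
\end{itemize}
In the last two cases, $P,Q$ become real exponential polynomials in $z$, of length at most $2D+1$, that parametrize $f$. Taking logarithms of the two factors of the rank-one matrix $N$ gives values of $z$ of the form $u_i+v_j$.

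\textbf{Non-algebraic $f$.} Take row and column points for $M$ and $M^f$, and put
\[
G(x,y)=f(\langle a,b\rangle)-\langle c,d\rangle .
\]
Then $G(x_i,y_j)=0$ for all $i,j$. If $I$ is compact, the points can be taken in a cube that depends only on $f,I,k$ (Section~\ref{sec:notation}). Cut this cube into closed boxes so small that, on any product of two boxes, $\langle a,b\rangle$ varies by less than the distance from $I$ to $\R\setminus J$. If $I=\R$, use $\R^{2k}$ as the only box. Assign each point to a box containing it.

Suppose the box $U$ is assigned a row point and the box $U'$ a column point. Then $\langle a,b\rangle\in J$ on $U\times U'$, and Lemma~\ref{lem:cover} applies to $G$ in either variable. Define
\[
X^*=\{x\in U:G(x,y_j)=0\text{ for all }y_j\in U'\},\qquad
Y^*=\{y\in U':G(x,y)=0\text{ for all }x\in X^*\}.
\]
These sets contain the row points in $U$ and the column points in $U'$. Each is a union of boundedly many cells, and $G=0$ on $X^*\times Y^*$. Partition the rows assigned to $U$, and the columns assigned to $U'$, according to these cells. Now take the common refinement over all pairs of boxes. The number of classes is bounded in terms of $f,I,k$.

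Fix a block. Its row points lie in one cell of some $X^*$, and its column points lie in one cell of the corresponding $Y^*$. Pass analytic curves $(a(s),c(s))$ and $(b(t),d(t))$ through these points within the two cells. Then $K=\langle a(s),b(t)\rangle$ and $L=\langle c(s),d(t)\rangle$ are analytic kernels of rank at most $k$, with $K$ taking values in $J$ and $L=f(K)$. If $K$ depends on only one variable, the block is trivial. Otherwise it is $k$-exponential by Lemma~\ref{lem:key}.
\end{proof}

\subsection{Consequences}\label{sec:an-cons}

\begin{theorem}[Full statement of Theorem~\ref{thm:i-dich}]\label{thm:dich}\leavevmode
\begin{enumerate}
\item If $f$ is parametrizable, there are $k$ and a compact interval $I\subset J$ such that, for every $n$, some $n\times n$ matrix $M$ with distinct entries in $I$ has $\rank(M),\rank(M^f)\le k$.
\item Suppose $f$ is not parametrizable and $I$ is admissible. Let $M$ be an $n\times n$ matrix of rank at most $k$, with entries in $I$ and no value repeated in a row or column. Then any real matrix $L$ of rank at most $k$ agrees with $M^f$ in $O_{f,I,k}(n^{2-1/(2k)})$ entries.
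\end{enumerate}
\end{theorem}

\begin{proof}
For part 1, choose a compact interval of positive length on which $Q=f\circ P$ and $P$ is injective. Choose $u_i,v_j$ so that the sums $u_i+v_j$ are distinct and lie in this interval. Put $M_{ij}=P(u_i+v_j)$.

For part 2, let $C$ be as in Theorem~\ref{thm:main}. Suppose $M^f$ and $L$ agree on a $(C+1)\times(C+1)$ submatrix. That submatrix of $M$ has a $C$-partition into trivial blocks, because $f$ is not parametrizable. Some block has at least two rows and two columns, so a value repeats in a row or column. This is a contradiction.

The agreement graph is induced on the row and column points by the definable relation
\[
\langle a,b\rangle\in I\quad\text{and}\quad f(\langle a,b\rangle)=\langle c,d\rangle
\]
on $\R^{2k}\times\R^{2k}$. Fact~\ref{fact:zar} gives the bound.
\end{proof}

\begin{lemma}[Functions that are not parametrizable]\label{lem:examples}
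If $f$ extends to a meromorphic function on $\C$ with at least two distinct poles, or to an entire function whose order of growth exceeds $1$, then $f$ is not parametrizable.
\end{lemma}

\begin{proof}
An identity $Q=f\circ P$ would hold on all of $\C$. In the first case, Picard's theorem shows that $P$ takes a value that is a pole of $f$, while $Q$ is entire.

In the second case, translate the argument of $f$ so that $P(0)=0$. Let $\mu_h(\varrho)=\max_{|z|\le\varrho}|h(z)|$. P\'olya's inequality~\cite{pol} states that $\mu_{f\circ P}(\varrho)\ge\mu_f(c\,\mu_P(\varrho/2))$ for an absolute constant $c>0$. Since $\mu_P$ grows at least linearly, $Q$ has order greater than $1$. Exponential polynomials have order at most $1$.
\end{proof}

\begin{theorem}[Stability]\label{thm:stable}
Let $I\subset J$ be a compact interval. For all $k$ and $\delta>0$ there is $\epsilon>0$, independent of the size of the matrix, with the following property. Suppose $M$ has entries in $I$ and rank at most $k$, and $M^f$ is entry-wise within $\epsilon$ of a real matrix of rank at most $k$. Then $M$ is entry-wise within $\delta$ of a matrix that has a $C$-partition as in Theorem~\ref{thm:main}. The constant $C=C(f,I,k)$ does not depend on $\delta$.
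\end{theorem}

\begin{proof}
Otherwise take a sequence of counterexamples with $\epsilon\to0$. The row and column points of $M$ and its approximating matrix can be taken in a fixed compact cube. Along a subsequence, the two point sets converge in the Hausdorff metric to compact sets $X,Y$. By continuity, $\langle a,b\rangle\in I$ and $f(\langle a,b\rangle)=\langle c,d\rangle$ on $X\times Y$.

Move each row point to a nearest point of $X$, and each column point to a nearest point of $Y$. This gives a matrix $M'$ that satisfies the hypotheses of Theorem~\ref{thm:main}. Far enough along the subsequence, $M'$ is within $\delta$ of $M$, a contradiction.
\end{proof}

\section{The Entry-wise Exponential}\label{sec:exp}

Section~\ref{sec:exp-main} proves the upper bound on the number of classes, and Section~\ref{sec:exp-lower} gives a lower bound.

\subsection{Main Result}\label{sec:exp-main}

\begin{theorem}[Additive blocks]\label{thm:exp}
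Let $M$ be a real matrix of rank $r\ge1$, and let $R=\rank(M^{\exp})$. Then $M$ has a $2^{O(r^2R^2)}$-partition into additive blocks.

Consequently, suppose $n>d$, the points $x_1,\dots,x_n\in\R^d$ are distinct, and no affine hyperplane contains $d+1$ of the points $y_1,\dots,y_n\in\R^d$. Then $(e^{\langle x_i,y_j\rangle})$ has rank $\Omega(\sqrt{\log(n/d)}/d)$.
\end{theorem}

\begin{proof}
Write $M_{ij}=\langle x_i,y_j\rangle$ with $x_i,y_j\in\R^r$. As in~\eqref{eq:skeleton}, after reordering there are real $\gamma_{lm}$ such that
\[
h(x,y)=e^{-\langle x,y\rangle}\sum_{l,m=1}^Re^{\langle x,y_l\rangle}\gamma_{lm}e^{\langle x_m,y\rangle}
\]
equals $1$ at every pair $(x_i,y_j)$. For $Y\subseteq\R^r$, let $Z(Y)=\{x:h(x,y)=1\text{ for all }y\in Y\}$.

\textbf{Counting components.} Put $\theta_l(y)=\big(\sum_m\gamma_{lm}e^{\langle x_m,y\rangle}\big)(y_l-y)\in\R^r$. Then
\begin{equation}\label{eq:grad}
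e^{\langle x,y\rangle}\nabla_xh(x,y)=\sum_{l=1}^Re^{\langle x,y_l\rangle}\theta_l(y).
\end{equation}
The vectors $\theta(y)=(\theta_l(y))_l$ lie in $\R^{rR}$. So there is $Y_0\subseteq Y$, of size at most $rR$, such that $\theta(Y_0)$ spans $\theta(Y)$.

Consider a piecewise analytic path in $Z(Y_0)$. Its tangent is orthogonal to~\eqref{eq:grad} for every $y\in Y_0$, and so by linearity for every $y\in Y$. Thus each $h(\cdot,y)$ with $y\in Y$ is constant along the path. By Fact~\ref{fact:cell}, $Z(Y)$ is a union of connected components of $Z(Y_0)$. After multiplication by $e^{\langle x,y\rangle}$, the equations for $Z(Y_0)$ involve at most $R+rR$ exponentials in $x$. By Fact~\ref{fact:kho}, $Z(Y)$ has at most $2^{O(r^2R^2)}$ components.

Apply this bound to $X^*=Z(\{y_j\}_j)$. With the variables exchanged, apply it also to $Y^*=\{y:h(x,y)=1\text{ for all }x\in X^*\}$. Partition the rows and columns by the components of $X^*$ and $Y^*$.

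\textbf{Each block is additive.} Let $x(s)$ and $y(t)$ be analytic arcs in $X^*$ and $Y^*$, reparametrized by $\R$. Put $K=\langle x(s),y(t)\rangle$. Since $h=1$ on $X^*\times Y^*$, both $K$ and $e^K$ are analytic kernels of finite rank. By Lemma~\ref{lem:key}, either $K$ depends on only one variable, or $K=P(u(s)+v(t))$ where $e^P$ is an exponential polynomial. In the second case $\operatorname{Re}P(z)\le O(1+|z|)$, so $P$ is affine by the Borel--Carath\'eodory inequality.

In both cases $\langle x(s)-x(s'),\,y(t)-y(t')\rangle=0$ for all parameter values. By continuity, and by summing over the pieces of two piecewise analytic paths, $\langle x-x',y-y'\rangle=0$ whenever $x,x'$ share a component of $X^*$ and $y,y'$ share a component of $Y^*$. So every block is additive.

\textbf{The rank bound.} If there were fewer than $n/d$ classes on each side, some additive block would contain two queries $x\ne x'$ and $d+1$ keys. These keys would lie on a hyperplane orthogonal to $x-x'$. Hence $2^{O(d^2R^2)}\ge n/d$.
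\end{proof}

\subsection{A Lower Bound}\label{sec:exp-lower}

\begin{lemma}\label{lem:lower}
For every $m$ there is a matrix $M$ with $\rank(M),\rank(M^{\exp})\le m^2+1$ such that every $\chi$-partition into additive blocks has $\chi\ge2^{m/2}$.
\end{lemma}

\begin{proof}
Index rows by $(i,\xi)$ and columns by $(j,\eta)$, where $i,j\in\{1,\dots,m\}$ and $\xi,\eta\in\{0,1\}^m$. Let the entry be $\xi_j\eta_i$. Fixing $(i,j)$ gives a submatrix of rank one, so $\rank(M)\le m^2$. Also $e^{M_{\rho\sigma}}=1+(e-1)M_{\rho\sigma}$ for every entry.

Fix a partition into additive blocks. For each pair $(i,j)$, at least one of the following holds:
\begin{itemize}
\item among rows with index $i$, the class determines $\xi_j$;
\item among columns with index $j$, the class determines $\eta_i$.
\end{itemize}
Otherwise a block contains the non-additive submatrix $\left(\begin{smallmatrix}0&0\\0&1\end{smallmatrix}\right)$. By symmetry, assume the first alternative holds for at least half the pairs. Then for some $i$ the class determines at least $m/2$ coordinates of $\xi$, so there are at least $2^{m/2}$ row classes.
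\end{proof}

\section{Metric Transforms in Bounded Dimension}\label{sec:metric}

\begin{theorem}[Covering by screw arcs]\label{thm:metric}
Let $g$ be real analytic and not algebraic on an open interval $J\ni0$. Let $f:[0,\infty)\to[0,\infty)$ satisfy $f(t)^2=g(t^2)$ whenever $t^2\in J$. For all $d,\Delta$ there is $C$ with the following property. Suppose $X\subset\R^d$ is finite, of diameter at most $\Delta$, and $\Phi:X\to\R^d$ satisfies
\[
\|\Phi(x)-\Phi(x')\|_2=f(\|x-x'\|_2)\qquad\text{for all }x,x'\in X.
\]
Then $X$ is covered by $C$ screw arcs. If in addition $g$ is not parametrizable, then $|X|\le C$.
\end{theorem}

\begin{proof}
Fix $\eta>0$ with $4\eta^2\in J$. We can split $X$ into boundedly many sets of diameter at most $\eta$, so assume $X$ is one of them. After translations, $0\in X$ and $\Phi(0)=0$. Then $S=\{(x,\Phi(x)):x\in X\}$ lies in
\[
U=\{(x,z):\|x\|_2\le\eta,\ \|z\|_2^2\le\textstyle\max_{[0,\eta^2]}g\}.
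\]
Apply Lemma~\ref{lem:cover} on $U\times U$ to the symmetric function $G=g(\|x-x'\|_2^2)-\|z-z'\|_2^2$, and put $S^*=Z(Z(S))$. Since $S\subseteq Z(S)$, we have $S\subseteq S^*\subseteq Z(S)$. Hence $G=0$ on $S^*\times S^*$, and $S^*$ is a union of boundedly many cells.

Consider a cell containing at least two points of $S$. Pass an analytic curve $(x(s),z(s))$ in the cell through all the points of $S$ that it contains. The analytic kernels
\[
K=\|x(s)-x(t)\|_2^2\qquad\text{and}\qquad g(K)=\|z(s)-z(t)\|_2^2
\]
have rank at most $d+2$. Since $K$ is symmetric and nonconstant, it depends on both variables. By Lemma~\ref{lem:key}, $g$ is parametrizable and $K=P(u(s)+v(t))$. In particular, if $g$ is not parametrizable, each cell contains at most one point of $S$.

Now $P(u(s)+v(s))=K(s,s)=0$, and the zeros of $P$ are isolated. So $u+v$ is a constant $c$ with $P(c)=0$, and
\[
\|x(s)-x(t)\|_2^2=P(c+u(s)-u(t)).
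\]
Therefore $\gamma(u(s))=x(s)$ defines a continuous map on the interval $u(\R)$, and its image is a screw arc.
\end{proof}

\section{Two-Sided Wronskians}\label{sec:key}

Section~\ref{sec:key-split} shows that the ratio of the two partial derivatives splits. Section~\ref{sec:key-main} deduces the key lemma. Throughout, $f$ is real analytic and not algebraic on an open interval $J$, and
\[
K=\sum_{l=1}^ka_l(s)b_l(t),\qquad L=\sum_{l=1}^kc_l(s)d_l(t)
\]
are analytic kernels. We assume that $K$ takes values in $J$, that $L=f(K)$, and that neither $K_s$ nor $K_t$ is identically zero.

\subsection{The Ratio of Derivatives Splits}\label{sec:key-split}

\begin{lemma}\label{lem:split}
There are meromorphic functions $\alpha,\beta$ of one real variable with $K_s/K_t=\alpha(s)\beta(t)$.
\end{lemma}

\begin{proof}
\textbf{The algebraic model.} Let $\A$ be the fraction field of the ring of complex-valued analytic functions of $s\in\R$. Define $\B$ in the same way for $t$. The ring $\A\otimes_\C\B$ embeds in the meromorphic functions of $(s,t)$: if $\sum_\nu\alpha_\nu(s)\beta_\nu(t)=0$ and the $\beta_\nu$ are linearly independent over $\C$, then every $\alpha_\nu$ vanishes. This ring is closed under $\partial_s$ and $\partial_t$.

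Let $V,W\subseteq\C^{3k}$ be the Zariski closures of the curves
\[
s\mapsto(a_l(s),a_l'(s),c_l(s))_{l\le k},\qquad t\mapsto(b_l(t),b_l'(t),d_l(t))_{l\le k}.
\]
Their coordinate rings embed in $\A$ and $\B$. So they are irreducible, with function fields $\A_0\subseteq\A$ and $\B_0\subseteq\B$. The functions $K,L,K_s,K_t$ are polynomial functions on $V\times W$, and $\rho=K_s/K_t$ is a nonzero rational function there.

Let $V^\circ,W^\circ$ be the smooth loci. Call a prime divisor of $V^\circ\times W^\circ$ \emph{mixed} if it dominates both factors. Every other prime divisor has the form $D\times W^\circ$ or $V^\circ\times D$. Suppose $\rho$ has no zero or pole along a mixed divisor. After finitely many divisors are removed from each factor, $\rho$ is regular and nowhere zero, and Fact~\ref{fact:ros} proves the lemma.

So suppose, for a contradiction, that $\ord_\Delta\rho\ne0$ for some mixed divisor $\Delta$. Exchanging $s$ and $t$ if necessary, assume $\ord_\Delta\rho\ge1$. Since $\Delta$ dominates both factors, all nonzero elements of $\A_0$ and of $\B_0$ have order zero along it. Hence
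\begin{equation}\label{eq:ord}
\ord_\Delta\ge0\quad\text{on }\A_0\otimes\B_0.
\end{equation}

\textbf{The two Wronskians.} Fix $m\ge2$. Since $f$ is not algebraic, the $m^2$ analytic functions $\tau^if(\tau)^j$, $0\le i,j<m$, are linearly independent on $J$. Their Wronskian $w(\tau)$ is therefore not identically zero. Neither is $w(K)$, because $K$ is nonconstant. Define
\[
\Wr_s=\det\big(\partial_s^h(K^iL^j)\big),\qquad\Wr_t=\det\big(\partial_t^h(K^iL^j)\big),
\]
with rows indexed by $0\le h<m^2$ and columns by $(i,j)$. Both lie in $\A\otimes\B$.

For any analytic $g$, the derivative $\partial_s^hg(K)$ equals $K_s^hg^{(h)}(K)$ plus a combination of lower derivatives of $g$ at $K$, with coefficients independent of $g$. Thus, with $T=\binom{m^2}{2}$,
\[
\Wr_s=K_s^T\,w(K),\qquad\Wr_t=K_t^T\,w(K).
\]
This proves~\eqref{eq:two} as an identity in $\A\otimes\B$, and shows that $\Wr_s\ne0$.

Each entry of the determinant $\Wr_s$ is a polynomial of degree at most $2m$ in the functions $b_l(t),d_l(t)$, with coefficients in $\A$. So we can write
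\[
\Wr_s=\sum_\nu\alpha_\nu\otimes\beta_\nu,\qquad\alpha_\nu\in\A,\quad\alpha_1\ne0,
\]
where the $\beta_\nu$ are linearly independent polynomial functions on $W$ of degree at most $2m^3$.

\textbf{Removing higher derivatives.} The Wronskians involve derivatives that need not lie in $\A_0$ or $\B_0$. Choose an $\A_0$-linear map $\pi:\A\to\A_0$ with $\pi(\alpha_1)\ne0$, and a $\B_0$-linear map $\pi':\B\to\B_0$ with $\pi'(1)=1$. The map $\pi\otimes\pi'$ is linear over $\A_0\otimes\B_0$, a ring that contains $K_s$ and $K_t$. Applying it to~\eqref{eq:two} gives
\[
E\,K_t^T=E'\,K_s^T,\qquad\text{where }E=\sum_\nu\pi(\alpha_\nu)\otimes\beta_\nu\ne0\text{ and }E'\in\A_0\otimes\B_0.
\]
So $E=E'\rho^T$, and~\eqref{eq:ord} gives $\ord_\Delta E\ge T$.

\textbf{The degree count.} Regard $W$ as a variety over the field $\A_0$, namely as the generic fiber of $V\times W\to V$. On this variety, $E$ is a nonzero polynomial function of degree at most $2m^3$. Since $\Delta$ dominates $V$, it defines a prime divisor of the smooth locus of this fiber, with the same local ring. Fact~\ref{fact:bez}(2) gives
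\[
\binom{m^2}{2}\le\ord_\Delta E\le2m^3\deg W.
\]
The variety $W$ does not depend on $m$, so this fails for large $m$.
\end{proof}

\subsection{Main Result}\label{sec:key-main}

\begin{lemma}[Full statement of Lemma~\ref{lem:i-key}]\label{lem:key}
Under the assumptions of this section, there are real analytic functions $u,v:\R\to\R$ and real exponential polynomials $P,Q$ of length at most $k$ such that $(P,Q)$ parametrizes $f$ and
\[
K(s,t)=P(u(s)+v(t)),\qquad L(s,t)=Q(u(s)+v(t))\qquad\text{for all }s,t\in\R.
\]
\end{lemma}

\begin{proof}
\textbf{The local form.} Let $\rho=K_s/K_t=\alpha(s)\beta(t)$, as in Lemma~\ref{lem:split}. Choose $(s_0,t_0)$ at which $K_s,K_t,\alpha,\beta$ are all finite and nonzero. Near this point, define real analytic functions by
\[
u'(s)=\rho(s,t_0),\qquad v'(t)=\rho(s_0,t_0)/\rho(s_0,t),\qquad u(s_0)=v(t_0)=0.
\]
Then $K_s/K_t=u'/v'$. In the local coordinates $(u,v)$ this reads $\partial_uK=\partial_vK$. So $K=P(u+v)$ for a nonconstant real analytic function $P$ near $0$, and $L=Q(u+v)$ with $Q=f\circ P$.

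Differentiate $h$ times in $v$ and set $v=0$. For $s$ near $s_0$ and every $h\ge0$, this gives
\begin{equation}\label{eq:span}
P^{(h)}(u(s))\in\operatorname{span}\{a_1,\dots,a_k\},\qquad Q^{(h)}(u(s))\in\operatorname{span}\{c_1,\dots,c_k\}.
\end{equation}
Hence $P,P',\dots,P^{(k)}$ are linearly dependent. So $P$ solves a linear differential equation of order at most $k$ with constant coefficients, and is an exponential polynomial of length at most $k$. The same holds for $Q$.

\textbf{Extending $u$ to the whole line.} Let $\mathcal U$ be the complex span of $P$, $Q$ and their derivatives. It has a basis of functions $z^je^{\lambda z}$, and this basis is closed under lowering $j$. By~\eqref{eq:span}, $g\circ u$ extends analytically to $\R$ for every $g\in\mathcal U$. When $e^{\lambda z}\in\mathcal U$, write $E_\lambda$ for the extension of $e^{\lambda u}$. There are three cases.
\begin{itemize}
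\item If $z\in\mathcal U$, then $u$ itself extends.
\item Suppose $ze^{\lambda z}\in\mathcal U$ for some $\lambda\ne0$. Then $u=(ue^{\lambda u})/E_\lambda$ extends meromorphically, and $u'=E_\lambda'/(\lambda E_\lambda)$ has at most simple poles. A pole of $u$ would give a pole of $u'$ of order at least two. So $u$ has no poles.
\item Otherwise $\mathcal U$ is spanned by exponentials $e^{\lambda z}$, and at least one $\lambda$ is nonzero. For nonzero $\lambda$, the functions $E_\lambda'/(\lambda E_\lambda)$ all extend $u'$, so they coincide. Suppose this common function has a pole. The pole is simple, with some residue $\kappa\ne0$, and each $\lambda\kappa$ is the order of vanishing of $E_\lambda$ there. Then $P$ and $Q$ are both polynomials in $e^{z/\kappa}$. They are algebraically dependent, so $f$ is algebraic, a contradiction. Hence $u'$ extends analytically to $\R$, and so does $u$.
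\end{itemize}
The extension of $u$ is real, since it is real on an interval. The same argument extends $v$. Both identities in the lemma hold near $(s_0,t_0)$, and so by the identity theorem they hold on all of $\R^2$.
\end{proof}

\end{document}
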